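# Necessary and sufficient conditions for zone tracking with a margin by nominal economic MPC under additive disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study economic model predictive control (EMPC) that predicts with the nominal model of a disturbed nonlinear system and adds a state penalty to track a target zone. Decardi-Nelson and Liu proved finite-step convergence to the zone under strict dissipativity, a smooth value function and small disturbances. For additive disturbances of any size, we replace these hypotheses by a necessary and sufficient condition. Suppose that some causal controller reaches the zone in $T$ steps and keeps it, tolerates a slightly larger disturbance set, and returns to a locally controllable steady state when the disturbance vanishes. Then the EMPC, with only its zone penalty redesigned and a long enough horizon, reaches and keeps the zone in $T$ steps with a positive margin, for every continuous economic cost. The converse also holds. With a terminal cost in place of the terminal constraint, no steady state is needed, and the EMPC also meets any worst-case average cost bound that a causal controller meets with a margin. For the original distance penalty and small disturbances, we remove dissipativity and smoothness, given a long horizon, a large weight and conditions on the zone and the state constraints. An example shows that the redesign can increase the tolerable disturbance by an arbitrarily large factor.

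**Keywords:** Predictive control; zone tracking; inherent robustness; converse theorems; average performance.

## 1 Introduction

EMPC with zone tracking optimizes an economic cost while a penalty keeps the state in a prescribed region [1, 2]. Its predictions usually ignore disturbances. This keeps the online problem small, but nominal MPC can have no robustness at all [3]. Inherent robustness results cover sufficiently small disturbances [4]. Tube-based economic schemes [5, 6] and robust predictive barrier functions [7] handle a prescribed disturbance set by tightening the constraints around an auxiliary feedback.

In [8], Decardi-Nelson and Liu analyzed nominal EMPC with a distance penalty and a terminal equality constraint. Their main result, Theorem 2, states that the disturbed state enters an economic zone in finitely many steps and stays there. It assumes strict dissipativity, a value function with bounded gradient and quadratic Taylor remainder, and a disturbance dominated by the nominal Lyapunov decrease. In [9], Huang, Liu and Huang treated zone MPC without an optimal steady state. They retain the Taylor expansion and the smallness condition, and argue informally that large weights accommodate an economic cost. Both results are sufficient conditions. They leave open how much robustness is lost by using nominal predictions.

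We show that, for additive disturbances, only an arbitrarily small margin need be lost. The contributions are:

- **Convergence without dissipativity or smoothness for the controller of [8]** (Theorem 1). This needs small disturbances, a long horizon, a large weight, local controllability and conditions on the zone and the state constraints.
- **A necessary and sufficient condition for tracking with a margin** (Theorem 2). Only the zone penalty is redesigned. Under local controllability, one controller matches the domain and the entry time of all causal controllers that have a prescribed margin and return to the steady state.
- **The corresponding equivalence for worst-case average cost** (Theorem 3). It uses a terminal cost and needs no steady state, dissipativity or local controllability.

Several ingredients are known. Nested robust controllable sets come from minimum-time control [10, 11], and the use of a dominant weight from exact penalties [12]. Trading a margin for completeness on a finite covering is due to J. Liu [13] and Li and Liu [14]. The latter synthesize partition-based reach-and-stay controllers, without an economic cost and without requiring a uniform entry time. Average cost guarantees for symbolic controllers appear in [15], and recursion (5) below is the value iteration for energy games [16].

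Our penalties use the telescoping idea of Gros and Zanon [17], who show that MPC with a wrong model reproduces the optimal policy of a Markov decision process once its stage and terminal costs are replaced. Their stage cost depends on the input, may be infinite, and presupposes a well-posed value function. Here the economic cost is kept, the added penalty is continuous and depends only on the state, and the guarantees hold for every disturbance sequence. Theorem 2 also keeps the terminal equality constraint.

Section 2 states the problem, Section 3 constructs the controllers, and Section 4 contains the analysis. Examples and conclusions follow in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r$ for the closed ball of radius $r$ about the origin, $\oplus$ for the Minkowski sum, and $t_+=\max\{t,0\}$.

### 2.2 System description and control problem formulation

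Consider the system
$$x(n+1)=f(x(n),u(n),w(n)),\qquad w(n)\in\mathbb W=\{w\in\mathbb R^{n_w}:\|w\|_\infty\le\theta\},\tag{1}$$
with constraints $x\in\mathbb X$, $u\in\mathbb U$, target zone $\mathbb X_t\subseteq\mathbb X$ and economic cost $\ell_e(x,u)$. The nominal model is $F(x,u)=f(x,u,0)$. "Steering" always refers to this model, with inputs in $\mathbb U$.

**Assumption 1 (Compactness and continuity).** The sets $\mathbb X,\mathbb U$ are compact, $f$ and $\ell_e$ are continuous, and
$$|f(x,u,w)-F(z,u)|\le L_w|w|+L_x|x-z|\qquad(x,z\in\mathbb X,\ u\in\mathbb U,\ w\in\mathbb W).$$

This assumption holds throughout. Put $\Delta=\max\ell_e-\min\ell_e$, with both extrema over $\mathbb X\times\mathbb U$.

Let $\mathbb D\ni0$ be a compact set containing all errors $f(x,u,w)-F(x,u)$. The disturbance is *additive* if these errors fill $\mathbb D$ for each $(x,u)$.

A *causal controller* chooses $u(n)\in\mathbb U$ as any function of $x(0),\dots,x(n)$. For $\mu\ge0$, a *$\mu$-trajectory* is a closed-loop sequence satisfying
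$$x(n+1)\in F(x(n),u(n))\oplus\mathbb D\oplus\mathbb B_\mu .$$
Guarantees for all $\mu$-trajectories apply to (1). In the additive case, the $0$-trajectories are exactly those of (1).

**Definition 1.** A controller *tracks $\mathbb X_t$ from $x_0$ in $T\ge1$ steps with margin $\mu$* if, on every $\mu$-trajectory from $x_0$, its input is always defined, $x(n)\in\mathbb X$ for all $n$, and $x(n)\in\mathbb X_t$ for all $n\ge T$. Such a controller

- is *regulating* for a steady state $x_s$ if each of these trajectories that eventually follows the nominal model converges to $x_s$;
- has *risk factor $\delta$* if each of these trajectories satisfies $\limsup_{m\to\infty}\frac1m\sum_{n<m}\ell_e(x(n),u(n))\le\delta$.

For an EMPC, tracking includes recursive feasibility.

## 3 Robust EMPC with zone tracking

### 3.1 Design of the EMPC

Fix a steady state $(x_s,u_s)\in\mathbb X\times\mathbb U$ of $F$. It need not be economically optimal. At the state $x$, the EMPC of [8] solves
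$$\min_{\mathbf v}\ \sum_{k=0}^{N-1}\big[\ell_e(z(k),v(k))+\ell_z(z(k))\big]\tag{2a}$$
$$\text{s.t. } z(0)=x,\quad z(k+1)=F(z(k),v(k)),\quad z(k)\in\mathbb X,\quad v(k)\in\mathbb U\quad(0\le k<N),\tag{2b}$$
$$z(N)=x_s,\tag{2c}$$
and applies $v(0)$. We call a feasible solution a *plan*. The *terminal cost version* omits (2c) and adds $V_f(z(N))$ to (2a). Our guarantees hold for every choice among the global minimizers.

The penalty in [8] has the form $\ell_z=cp$, with $c>0$ and
$$p(z)=\min_{y\in\mathbb Y}\big(c_1\|z-y\|_1+c_2|z-y|^2\big),\qquad c_1,c_2\ge0,\quad c_1+c_2>0,\tag{3}$$
where $\mathbb Y$ is the tracked zone. It satisfies $p(z)\ge\alpha(\operatorname{dist}(z,\mathbb Y))$, where $\alpha(s)=c_1s+c_2s^2$.

We construct two other penalties. Design A is used in (2), and Design B in the terminal cost version.

### 3.2 Construction of the economic zone

Fix $r>0$ and a finite set $G$ with $\mathbb X\subseteq G\oplus\mathbb B_r$. For $Q\subseteq G$, define
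$$Y(Q)=Q\oplus\mathbb B_r,\qquad S(Q)=Q\oplus\mathbb D\oplus\mathbb B_{3r}.\tag{4}$$
Write $S(q)=S(\{q\})$ and $G_t=\{q\in G:S(q)\subseteq\mathbb X_t\}$. For any set $A$, let
$$\operatorname{Pre}(A)=\{x\in\mathbb X:F(x,u)\in A\text{ for some }u\in\mathbb U\}.$$

Call $Q\subseteq G_t$ *returning* if, for some $M\ge1$, every $x\in S(Q)$ can be steered to $x_s$ in $M$ steps with $z(1),\dots,z(M)\in Y(Q)$. Paths can be prolonged at $x_s$, so unions of returning sets are returning. Hence there is a largest returning set.

#### 3.2.1 Risk factor

In [8], the risk factor bounds the stage cost in the zone. In Definition 1 it bounds only the average, so we account for temporary excess cost. On $G_t$, set $\psi_0=0$ and
$$\psi_{k+1}(q)=\max\Big\{0,\ \sup_{x\in S(q)}\ \min_{(u,q')}\big[\ell_e(x,u)-\delta+\psi_k(q')\big]\Big\}.\tag{5}$$
The minimum is over $u\in\mathbb U$ and $q'\in G_t$ with $|F(x,u)-q'|\le r$, and $\min\emptyset=\infty$. The sequence is nondecreasing. Denote its limit by $\psi$.

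If $\psi(q)<\infty$ and $x\in S(q)$, there are $u\in\mathbb U$ and $q'\in G_t$ with
$$|F(x,u)-q'|\le r,\qquad \ell_e(x,u)+\psi(q')\le\delta+\psi(q).\tag{6}$$
To see this, take minimizers $(u_k,q'_k)$ in (5) and pass to a subsequence on which $q'_k$ is constant and $u_k$ converges.

#### 3.2.2 Computing the zone and the penalty

**Algorithm 1.**

1. For Design A, let $Q_0$ be the largest returning set, with return time $M$. For Design B, let $Q_0=\{q\in G_t:\psi(q)<\infty\}$. Report failure if $Q_0=\emptyset$.
2. For $j\ge0$, put $Y_j=Y(Q_j)$ and $Q_{j+1}=\{q\in G:S(q)\subseteq\operatorname{Pre}(Y_j)\}$. Let $J$ be the first index with $Q_{J+1}=Q_J$.
3. Return the economic zone $\mathbb X_e=S(Q_0)\subseteq\mathbb X_t$ and the function
$$\Phi(z)=\sum_{j=0}^J\min\{1,\operatorname{dist}(z,Y_j)/r\}.$$

In both designs $S(Q_0)\subseteq\operatorname{Pre}(Y_0)$. Thus the sets $Q_j$ increase, $J$ is finite, and $Q_j=Q_J$ for $j\ge J$. For $0\le j\le J$ we have
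$$S(Q_j)\subseteq\operatorname{Pre}(Y_{(j-1)_+}),\qquad \Phi\le j\ \text{ on }Y_j,\tag{7}$$
$$\Phi(z)<j+1\ \Longrightarrow\ |z-q|<2r\text{ for some }q\in Q_j\ \Longrightarrow\ z\oplus\mathbb D\oplus\mathbb B_r\subseteq S(Q_j).\tag{8}$$
For (8), note that $\operatorname{dist}(z,Y_j)\ge r$ would make the first $j+1$ terms of $\Phi(z)$ equal to one.

**Design A.** Put $\Phi^-(z)=\min_{v\in\mathbb U}\Phi(F(z,v))$ and use $\ell_z=cp$, where
$$p(z)=\max\big\{\Phi(z)-\Phi^-(z),\ \min\{1,\Phi(z)\}\big\}.\tag{9}$$
This function is nonnegative, is Lipschitz on $\mathbb X$, and vanishes exactly on $Y_0\ni x_s$. It does not depend on $\ell_e$.

**Design B.** Put $\bar\psi=\max_{Q_0}\psi$ and
$$\Psi(z)=\min\Big\{\bar\psi,\ \min_{q\in Q_0}\Big[\psi(q)+\frac{\bar\psi}{r}\,(|z-q|-r)_+\Big]\Big\},\qquad \Lambda=c\Phi+\Psi.$$
With $\Lambda^-(z)=\min_{v\in\mathbb U}[\ell_e(z,v)+\Lambda(F(z,v))]$, use the continuous functions
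$$\ell_z=\Lambda-\Lambda^-,\qquad V_f=\Lambda.\tag{10}$$
This penalty need not be nonnegative or vanish inside the zone.

**Remark 1.** Like the construction in [8], Algorithm 1 works offline on a covering whose size is exponential in the state dimension. We treat its set operations and the limit of (5) as exact. The penalties are generally nonconvex.

## 4 Stability analysis

The results that involve $x_s$ use one more assumption.

**Assumption 2 (Local controllability).** There is $M_0$ such that, for each $b>0$, every point of some neighborhood of $x_s$ can be steered to $x_s$ in $M_0$ steps while staying within distance $b$ of $x_s$.

By continuity of $F$, this follows from Assumptions 3 and 5 of [8].

The first proposition limits how much zone penalty the optimizer can trade for economic gain.

**Proposition 1.** *Let $\ell_z=cp$ with $c>0$, $p$ continuous and $p(x_s)=0$. Let $P_N(x)$ be the minimum of $\sum_{k=1}^Np(z(k))$ over the plans of (2), or $\infty$ if there is none. Every optimal plan satisfies*
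$$\sum_{k=1}^Np(z(k))\le P_N(x)+N\Delta/c.$$

*Proof.* Compare it with a plan attaining $P_N(x)$. The term $p(z(0))$ is common to both, $p(z(N))=0$, and the economic sums differ by at most $N\Delta$. ∎

The second proposition shows that Algorithm 1 captures every competitor with margin $5r$, including discontinuous ones and those with unbounded memory.

**Proposition 2.** *Let a causal controller $\pi$ track $\mathbb X_t$ from $x_0$ in $T$ steps with margin $5r$. Suppose that either*

*(A) Design A is used, $\pi$ is regulating and Assumption 2 holds; or*

*(B) Design B is used and $\pi$ has risk factor $\delta$.*

*Then $Q_0\ne\emptyset$ and $x_0\in\operatorname{Pre}(Y_{T-1})$.*

*Proof.* For $0\le j<T$, let $A_j$ be the set of nominal successors $F(x(n-1),u(n-1))$ with $n\ge T-j$, over all $5r$-trajectories of $\pi$ from $x_0$. Put
$$Q'_j=G\cap(A_j\oplus\mathbb B_{2r}).$$

If $a\in A_j$ arises at index $n$, then any $x\in a\oplus\mathbb D\oplus\mathbb B_{5r}$ can occur as $x(n)$ after the same history. Hence $x\in\operatorname{Pre}(A_{(j-1)_+})\subseteq\mathbb X$, and $x\in\mathbb X_t$ if $j=0$. Together with (4) and $\mathbb X\subseteq G\oplus\mathbb B_r$, this gives
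$$S(Q'_j)\subseteq\operatorname{Pre}(A_{(j-1)_+}),\qquad A_j\oplus\mathbb B_r\subseteq Y(Q'_j),\qquad \emptyset\ne Q'_0\subseteq G_t.\tag{11}$$
It suffices to prove $Q'_0\subseteq Q_0$. Induction using (11) then gives $Q'_j\subseteq Q_j$, and so $x_0\in\operatorname{Pre}(A_{T-1})\subseteq\operatorname{Pre}(Y_{T-1})$.

*Case (A).* The undisturbed trajectory lies in $A_0$ from time $T$ on and converges to $x_s$. By (11), $Y(Q'_0)$ therefore contains the open ball of radius $r$ about $x_s$. Assumption 2 gives an open neighborhood $O$ of $x_s$ whose points can be steered to $x_s$ inside $Y(Q'_0)$ in $M_0$ steps.

Take $x\in S(Q'_0)$ and a history that ends at $x$ at a time $n\ge T$. Continue it without disturbance. The subsequent states lie in $A_0$, hence in the interior of $Y(Q'_0)$, and one of them lies in $O$. By continuity, the same finite input sequence steers every point near $x$ through $Y(Q'_0)$ into $O$. Compactness of $S(Q'_0)$ gives a uniform bound on the number of steps. Thus $Q'_0$ is returning, and $Q'_0\subseteq Q_0$.

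*Case (B).* A *position* consists of a history of $\pi$ up to $u(n-1)$, with $n\ge T$, and a point $q\in Q'_0$ within $2r$ of its nominal successor. Every $q\in Q'_0$ belongs to some position.

From a position we may choose any $x\in S(q)$ as the next state. The controller answers with an input $u$. Since $F(x,u)\in A_0$, some $q'\in Q'_0$ satisfies $|F(x,u)-q'|\le r$. This gives a new position, and $(u,q')$ is admissible in (5). In particular $\psi_k\le k\Gamma$ on $Q'_0$, where $\Gamma=\max_{\mathbb X\times\mathbb U}|\ell_e-\delta|$.

Suppose that $I=\{q\in Q'_0:\psi(q)=\infty\}$ is nonempty. Let $C\ge0$ bound $\psi$ on $Q'_0\setminus I$, and fix $k$ with $\psi_k>C+\Gamma+2$ on $I$. Start at a position with point $q_0\in I$. Let $q_i$ be the point after $i$ moves, and $E_i$ the sum of $\ell_e-\delta$ over these moves. Up to and including the first index with $E_i\ge1$, we can maintain $i\le k$ and
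$$E_i+\psi_{k-i}(q_i)\ \ge\ \psi_k(q_0)-i/k\ >\ C+\Gamma+1.\tag{12}$$
This holds for $i=0$. If it holds at $i$ and $E_i<1$, then $\psi_{k-i}(q_i)>0$. Hence $i<k$, and $\psi_{k-i}(q_i)$ equals the supremum in (5). Choosing $x$ within $1/k$ of that supremum gives (12) at $i+1$, whatever $\pi$ answers.

Consequently $E_i\ge1$ occurs for a first time at some $i\le k$. There $E_i<1+\Gamma$, so (12) gives $\psi(q_i)>C$, that is, $q_i\in I$. We can therefore repeat the construction forever. Each block has at most $k$ steps and adds at least one to the sum of $\ell_e-\delta$. The resulting $5r$-trajectory has upper average cost at least $\delta+1/k$, a contradiction. Thus $I=\emptyset$ and $Q'_0\subseteq Q_0$. ∎

We now turn to the closed loop. Theorem 1 concerns the distance penalty and general disturbances. Theorems 2 and 3, the main results, remove the restriction on the disturbance size.

**Theorem 1.** *Let Assumption 2 hold. Let $\mathbb Y\subset\operatorname{int}\mathbb X_t$ be compact, with $x_s\in\mathbb Y$, and suppose that every point of $\mathbb Y$ can be steered to $x_s$ inside $\mathbb Y$ in $M_1$ steps. Let $p$ be given by (3), let $\rho>0$, and suppose that either*

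*(i) $f(\mathbb X\times\mathbb U\times\mathbb W)\subseteq\mathbb X$; or*

*(ii) $\{z\in\mathbb X:p(z)\le\rho\}\subset\operatorname{int}\mathbb X$.*

*There are $d^*,\varepsilon>0$ and integers $N^*,T^*$, independent of $\ell_e$, with the following property. If*
$$L_w\sqrt{n_w}\,\theta\le d^*,\qquad N\ge N^*,\qquad c>N\Delta/\varepsilon,\qquad P_N(x(0))\le\rho,$$
*then EMPC (2) applied to (1) is feasible at all times, and $x(n)\in\mathbb X_t$ for all $n\ge T^*$.*

The condition on $\mathbb Y$ can be met by design. Take any compact subset of $\operatorname{int}\mathbb X_t$ containing $x_s$, and keep the points that can be steered to $x_s$ within it in $M_1$ steps.

*Proof.* Let $L=\max\{1,L_x\}$ and let $L_p$ be a Lipschitz constant of $p$ on $\mathbb X$. Since plans can be prolonged at $x_s$, $P_N$ is nonincreasing in $N$. Define
$$\eta(s)=\sup\{P_{M_1+M_0}(x):\operatorname{dist}(x,\mathbb Y)\le s\}.$$
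Apply to such an $x$ the steering inputs of a nearest point of $\mathbb Y$. For small $s$, the resulting states stay within $L^{M_1}s$ of that point's path, hence in $\mathbb X$. They end near $x_s$, where Assumption 2 completes the plan. Thus $\eta(s)\to0$ as $s\to0$.

Choose, in this order:

- $b>0$ with $\mathbb Y\oplus\mathbb B_{2b}\subseteq\mathbb X_t$;
- $\sigma\in(0,b]$ with $\eta(2\sigma)\le\min\{\rho,\alpha(b)/2\}$;
- $s\in(0,\sigma]$ and $\varepsilon>0$ with $\eta(2s)+L_ps+\varepsilon\le\alpha(\sigma)/2$.

In case (ii), compactness lets us also require $\{z\in\mathbb X:p(z)\le\rho+\varepsilon\}\oplus\mathbb B_s\subseteq\mathbb X$. Put
$$H=\Big\lfloor\frac{\rho+\varepsilon}{\alpha(s)}\Big\rfloor,\qquad N^*=H+M_1+M_0,\qquad d^*=\frac{s}{\sum_{k=0}^HL^k}.$$

Let $P_N(x)\le\rho$, let $(z,v)$ be an optimal plan, and let $x^+$ be the actual successor. We claim that
$$P_N(x^+)\le\max\{\eta(2\sigma),\ P_N(x)-\alpha(\sigma)/2\}.\tag{13}$$
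If $\operatorname{dist}(z(1),\mathbb Y)\le\sigma$, this follows from $|x^+-z(1)|\le d^*\le\sigma$.

Otherwise, let $m$ be the first positive index with $\operatorname{dist}(z(m),\mathbb Y)\le s$. Then $2\le m\le N$. Proposition 1 gives $(m-1)\alpha(s)\le\rho+\varepsilon$, so $m-1\le H$. Set $y(1)=x^+$ and $y(k+1)=F(y(k),v(k))$ for $1\le k<m$. By induction, using (i) or (ii),
$$y(k)\in\mathbb X,\qquad |y(k)-z(k)|\le L^{k-1}d^*\qquad(1\le k\le m).$$
These errors sum to at most $s$, and $\operatorname{dist}(y(m),\mathbb Y)\le2s$. Append a plan attaining $P_{M_1+M_0}(y(m))$ and then remain at $x_s$. This fits within $N$ steps and yields
$$P_N(x^+)\le\sum_{k=2}^mp(z(k))+L_ps+\eta(2s)\le P_N(x)+\varepsilon-\alpha(\sigma)+L_ps+\eta(2s).$$
This proves (13).

By (13), $P_N(x(n))\le\rho$ for all $n$, which gives feasibility. Also $P_N(x(n))\le\eta(2\sigma)$ for $n\ge\lceil2\rho/\alpha(\sigma)\rceil$. At such times $p(z(1))\le\eta(2\sigma)+\varepsilon\le\alpha(b)$, so $x(n+1)\in\mathbb Y\oplus\mathbb B_{2b}\subseteq\mathbb X_t$. Take $T^*=\lceil2\rho/\alpha(\sigma)\rceil+1$. ∎

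**Theorem 2.** *Let Assumption 2 hold, and let $x_0\in\mathbb X$ and $T\ge1$. The following are equivalent.*

*(a) Some regulating causal controller tracks $\mathbb X_t$ from $x_0$ in $T$ steps with a positive margin.*

*(b) For every continuous $\ell_e$, there are a horizon $N$ and a continuous penalty $\ell_z\ge0$ with $\ell_z(x_s)=0$ such that EMPC (2) tracks $\mathbb X_t$ from $x_0$ in $T$ steps with a positive margin.*

*More precisely, suppose the margin in (a) is at least $5r$. Then Design A succeeds, and it tracks $\mathbb X_e\subseteq\mathbb X_t$ from $x_0$ in $T$ steps with margin $r$ whenever*
$$N\ge\min\{T,J+1\}+M,\qquad c>N\Delta.$$

With $N\ge J+1+M$, the controller depends on neither $x_0$ nor $T$. It therefore matches all regulating competitors with margin $5r$ simultaneously.

*Proof.* Assume (a) with margin $5r$. By Proposition 2, $x_0\in\operatorname{Pre}(Y_{j_0})$, where $j_0=\min\{T-1,J\}$.

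We first show that
$$p(z)=\Phi(z)-\Phi^-(z)\quad\text{whenever }\Phi(z)<J+1.\tag{14}$$
Let $i=\lfloor\Phi(z)\rfloor$. By (8), $z\in S(Q_i)$, and then (7) gives $\Phi^-(z)\le(i-1)_+$. So $\Phi(z)-\Phi^-(z)$ equals $\Phi(z)$ if $i=0$ and is at least one if $i\ge1$. In both cases it attains the maximum in (9).

Now let $x\in\operatorname{Pre}(Y_j)$ with $j\le j_0$. Construct a plan whose first $j+1$ inputs each minimize $\Phi$ at the next state. By (7), (8) and induction,
$$\Phi(z(k+1))\le j-k,\qquad z(k+1)\in S(Q_{j-k})\subseteq\mathbb X\qquad(0\le k\le j).$$
From $z(j+1)\in S(Q_0)$, steer to $x_s$ through $Y_0$ in $M$ steps and remain there. This plan is feasible because $N\ge j+1+M$.

Since $\Phi\ge0$ vanishes on $Y_0$, every step of this plan satisfies $\Phi(z(k+1))=\Phi^-(z(k))$. By (14), its penalty sum telescopes to $\Phi(z(1))\le j$. Hence $P_N(x)\le j$.

Every plan satisfies $p(z(k))\ge\Phi(z(k))-\Phi(z(k+1))$ for $k<N$, and $\Phi(z(N))=0$. For an optimal plan, Proposition 1 therefore gives
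$$\Phi(z(1))\le\sum_{k=1}^Np(z(k))\le j+N\Delta/c<j+1.$$
By (8) and (7), every successor of $x$ on an $r$-trajectory lies in $S(Q_j)\subseteq\operatorname{Pre}(Y_{(j-1)_+})$. Induction gives feasibility at all times and
$$x(n)\in S(Q_{(j_0+1-n)_+})\qquad(n\ge1).\tag{15}$$
Thus $x(n)\in\mathbb X_e$ for $n\ge T$. This proves the quantitative statement and (b).

Conversely, apply (b) to $\ell_e(x,u)=|x-x_s|$, and let $V\ge0$ be the optimal value of (2). Shifting an optimal plan and appending $u_s$ gives
$$V(F(x,v(0)))\le V(x)-|x-x_s|.$$
On a trajectory that is eventually nominal, it follows that $\sum_n|x(n)-x_s|<\infty$. This EMPC is therefore regulating, which proves (a). ∎

**Remark 2.** Design A leaves the economic optimization inside $Y_0$ unpenalized. An optimal plan has economic cost no greater than that of any plan with $z(1),\dots,z(N)\in Y_0$.

The redesign is needed only for reaching the zone. Suppose (3) is used with $\mathbb Y=Y_0$, $N\ge M$ and $c\,\alpha(r)>N\Delta$. Then $P_N=0$ on $\mathbb X_e$, so Proposition 1 gives $\operatorname{dist}(z(1),Y_0)<r$. Hence the distance penalty already keeps $\mathbb X_e$ invariant, at every disturbance size for which Design A succeeds.

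**Theorem 3.** *Let $x_0\in\mathbb X$, $T\ge1$ and $\delta\in\mathbb R$. The following are equivalent.*

*(a) Some causal controller tracks $\mathbb X_t$ from $x_0$ in $T$ steps with a positive margin and risk factor $\delta$.*

*(b) The terminal cost version of (2) does so, for some horizon and some continuous functions $\ell_z,V_f$ of the state.*

*More precisely, suppose the margin in (a) is at least $5r$. Then Design B succeeds. For all $N\ge1$ and $c>\Delta+\bar\psi$, it tracks $\mathbb X_e$ from $x_0$ in $T$ steps with margin $r$, and every $r$-trajectory satisfies*
$$\sum_{n=n_1}^{n_2-1}\ell_e(x(n),u(n))\le(n_2-n_1)\delta+\bar\psi\qquad(T\le n_1<n_2).\tag{16}$$

*Proof.* Clearly (b) implies (a). Assume (a) with margin $5r$. Again $x_0\in\operatorname{Pre}(Y_{j_0})$ with $j_0=\min\{T-1,J\}$, by Proposition 2.

Call an input *greedy* at $x$ if it attains $\Lambda^-(x)$. Let $x\in\operatorname{Pre}(Y_j)$ with $j\le J$. Compare a greedy input $u$ with an input leading into $Y_j$. Since $0\le\Psi\le\bar\psi$,
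$$c\,\Phi(F(x,u))\le cj+\Delta+\bar\psi<c(j+1).\tag{17}$$
By (7) and (8), successive greedy inputs keep the nominal state in $\mathbb X$, so they form a plan.

By (10), the total cost of any plan equals
$$\Lambda(x)+\sum_{k=0}^{N-1}\big[\ell_e(z(k),v(k))+\Lambda(z(k+1))-\Lambda^-(z(k))\big].$$
Each bracket is nonnegative and vanishes exactly for a greedy input. Thus every optimal plan is greedy. Now (17), (8) and (7) give recursive feasibility and (15).

For $n\ge T$, put $a_n=F(x(n-1),u(n-1))$. Since $x(n-1)\in\operatorname{Pre}(Y_0)$, (17) gives $\Phi(a_n)<1$. We claim that some $q\in Q_0$ satisfies
$$|a_n-q|<2r,\qquad\psi(q)\le\Psi(a_n).$$
If $\Psi(a_n)=\bar\psi$, take the point supplied by (8). Otherwise take a minimizer in the definition of $\Psi(a_n)$. It satisfies $(\bar\psi/r)(|a_n-q|-r)_+<\bar\psi$, and hence $|a_n-q|<2r$.

It follows that $x(n)\in S(q)$. Take $(u,q')$ from (6). Then $q'\in Q_0$ and $F(x(n),u)\in Y_0$, so $\Lambda(F(x(n),u))\le\psi(q')$. As $u(n)$ is greedy and $\Psi\le\Lambda$,
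$$\ell_e(x(n),u(n))+\Psi(a_{n+1})\le\Lambda^-(x(n))\le\delta+\psi(q)\le\delta+\Psi(a_n).$$
Summation gives (16), and hence (b). ∎

**Corollary 1.** *Let $f(x,u,w)=F(x,u)+w$. If statement (a) of Theorem 2 (under Assumption 2) or of Theorem 3 holds with margin zero at the disturbance bound $\theta$, then the corresponding statement (b) holds at every $\theta'<\theta$. Hence the supremum of the tolerable disturbance bounds is the same for the EMPC and for the corresponding class of causal controllers.*

*Proof.* Take for $\mathbb D$ the box of radius $\theta'$. Then $\mathbb D\oplus\mathbb B_{\theta-\theta'}$ lies in the box of radius $\theta$, so the competitor has margin $\theta-\theta'$. ∎

In particular, whenever the analysis of [8] applies to such a system at the bound $\theta$, it supplies a regulating competitor. Design A then works at every smaller bound, for every continuous economic cost.

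**Remark 3.** For non-additive disturbances, Theorems 2 and 3 give sufficient conditions for (1) through the enclosing set $\mathbb D$. In that setting no state penalty can match all causal controllers. Take $x^+=uw$, $|w|\le1$, $\mathbb U=[0,1]$, $\mathbb X=[-1,1]$, $\mathbb X_t=[-\frac12,\frac12]$ and $\ell_e=-u$. The input $u=0$ keeps the zone. The nominal predictions do not depend on $u$, so the EMPC selects $u=1$ under every state penalty.

## 5 Illustrative examples

### 5.1 Comparison with the distance penalty

Fix $h\in(0,1]$ and consider
$$x^+=u\,g(x)+w,\qquad g(x)=\big(1-|x-2-h|/h\big)_+,$$
with $\mathbb X=[-7,7]$, $\mathbb U=[2,22]$, $\mathbb X_t=[-\frac32,\frac32]$ and $\ell_e=x^2+(u-2)^2$. The optimal steady state is $(0,2)$, and strict dissipativity holds with zero storage. The input $v\equiv2$ steers every state to $0$ in two steps. Thus Assumptions 1–5 of [8] hold for $N\ge2$.

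Use (3) with any closed zone satisfying $0\in\mathbb Y\subseteq\mathbb X_t$, any weights and any $N\ge2$. At $x=2+h$ we have $z(1)=v(0)\ge2$. The plan $v\equiv2$ minimizes every term of the cost and is the unique optimum. The disturbance $w\equiv h$ then holds the state at $2+h$ forever. So the distance penalty fails for every $\theta\ge h$. The same argument applies with a terminal set containing $0$, as in [9].

Now consider the feedback $u=2$ if $g(x)\le\frac14$, and $u=5.5/g(x)$ otherwise. For $|w|\le\frac32$ it gives $x(1)\in[-\frac32,2]\cup[4,7]$, where $g$ vanishes. Hence $x(n)=w(n-1)\in\mathbb X_t$ for $n\ge2$, and the feedback is regulating.

By Theorem 2, Design A tracks the zone from all of $\mathbb X$ in two steps for every $\theta<\frac32$. No controller can do so for $\theta>\frac32$, because the interval of possible successors is wider than $\mathbb X_t$. The tolerable disturbance thus improves by a factor of at least $3/(2h)$, which is unbounded as $h\to0$.

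### 5.2 Effect of the risk factor

Consider $x^+=u+w$ with $\mathbb X=\mathbb X_t=\mathbb U=[-1,1]$, $\ell_e=xu$ and $\theta<\frac12$. Every steady state has nonnegative cost, while alternating orbits have negative average cost. The dissipativity assumption of [8] therefore fails.

Any controller that respects the state constraint must use $|u|\le1-\theta$. The disturbance can then enforce $|x^+|\le1-2\theta$. So no controller has a risk factor below
$$\delta^*=-(1-\theta)(1-2\theta).$$
For $\theta<\theta'<\frac12$, the input $u(n)=(-1)^n(1-\theta')$ has margin $\theta'-\theta$ and risk factor $-(1-\theta')(1-2\theta')$. By Theorem 3, Design B attains every $\delta>\delta^*$. In contrast, a controller whose undisturbed closed loop settles at a steady state cannot have a negative risk factor.

## 6 Concluding remarks

For additive disturbances, and up to an arbitrarily small margin, nominal EMPC with a suitable state penalty loses nothing in domain, entry time or tolerable disturbance size. With the terminal equality constraint, this holds under local controllability and in comparison with regulating controllers. With a terminal cost, it holds in comparison with all causal controllers and extends to worst-case average cost.

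The results do not cover zero margin. They also move work offline: the feedback of Design B does not depend on the horizon at all. It remains open to find penalties with comparable guarantees that avoid a covering of the state space.
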